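\documentclass[onecolumn,aps,pre]{revtex4}
\usepackage{amsmath,amsthm,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Spurious disorder as a random field:\\ the Bethe $M$-layer construction melts the hard-square crystal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe $M$-layer construction rewires $M$ copies of a lattice at random. It interpolates between the original model at $M=1$ and the Bethe solution at $M=\infty$. We ask whether a phase transition that is present at both ends must be present in between, and we prove that it need not be.

On the $M$-layer of the square lattice, for every $M\ge2$, the hard-square gas has almost surely a unique Gibbs state at any given fugacity. The same holds for the Ising antiferromagnet at any positive temperature and non-zero uniform field. The $q$-state Potts ferromagnet on this lattice has no latent heat in any given bounded range of inverse temperatures, once $M$ is large enough.

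The cause is the disorder of the rewiring. For these models and values of $M$, in any dimension $d\ge2$, we show that if the two phases coexist then their free energy difference fluctuates like the square root of the volume. The proof builds signed combinations of rewirings that act as measurements of individual spins.
\end{abstract}

\maketitle

\section{Introduction}

An expansion around the Bethe approximation needs a small parameter. Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo \cite{Altieri} obtained one by stacking $M$ copies of a lattice and permuting the copies of each bond at random. The same graphs are known as random lifts or graph covers \cite{Amit,Vontobel}. The resulting $1/M$ expansion has been applied to spin glasses in a field, Anderson localization and percolation \cite{SG,Anderson,Perc}. Its interpretation rests on universality: a system with many layers should have the same kind of transition as a system with one.

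Ref.~\cite{Altieri} points out that the permutations bring a spurious quenched disorder into a pure model. It suggests that the effects, if any, are confined to a very narrow window around the critical point. This is plausible, because all vertices have the same degree and all edges the same coupling. In this work we ask a more basic question: \emph{can the rewiring remove a phase coexistence that is present both for $M=1$ and on the Bethe lattice?}

It can. Hard squares at high fugacity, and the antiferromagnet at low temperature in a weak field, have two ordered phases on $\Z^2$ \cite{Dobrushin}. They also have two on the Bethe lattice, where the hard-core threshold is $27/16$ \cite{Kelly}. We prove that \emph{on the two-dimensional $M$-layer the whole ordered region at non-zero field disappears, for every finite $M\ge2$}. Similarly, the Potts transition is of first order on $\Z^2$ for $q\ge5$ \cite{DGHMT}, and in the Bethe solution for $q\ge3$. We prove that it has no latent heat on the two-dimensional $M$-layer when $M$ is large and finite.

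The mechanism is that of Imry and Ma \cite{ImryMa}. Fishman and Aharony \cite{FA} observed that random couplings in an antiferromagnet in a uniform field generate a random staggered field. Aizenman and Wehr \cite{AW} proved that in two dimensions the density of an observable cannot jump when its coefficient in the Hamiltonian is suitably random; Ref.~\cite{DHP} gives quantitative versions. The result closest to ours is due to Ayuso Ventura, Chiarini, Helmuth and Powell \cite{ACHP}, who proved uniqueness for hard squares with i.i.d.\ random fugacities.

In those theorems, the derivative of the free energy with respect to the disorder is the observable of interest. A permutation is not the coefficient of any observable, and the difficulty here is to show that it distinguishes the two phases at all. For the antiferromagnet in zero field it does not. Barghathi and Vojta \cite{BV} have argued that first-order transitions can survive on random lattices with constrained coordination numbers, while noting that renormalization may generate a weak generic disorder. On the $M$-layer the coordination number does not fluctuate at all.

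We take the fluctuation argument from Ref.~\cite{AW}. Our contribution is the proof that two phases which respond in the same way to all finite rewirings must coincide. Its starting point, the difference between the two wirings of a pair of edges, was used by Csikv\'ari \cite{Csikvari} to compare partition functions of 2-lifts.

Sec.~\ref{sec:model} defines the models, states the results and identifies the fat-diagrams responsible for the effect. Sec.~\ref{sec:lin} reduces the theorems to a linear problem in a fixed box. We solve it for the antiferromagnet in Sec.~\ref{sec:AF} and for the Potts model in Sec.~\ref{sec:Potts}, and conclude in Sec.~\ref{sec:concl}. Two appendices contain the standard material.

\section{The $M$-layer lattice and its two extreme phases}
\label{sec:model}

Let $d\ge2$. We speak of \emph{sites} and \emph{bonds} in $\Z^d$, and of \emph{vertices} and \emph{edges} in the $M$-layer. A bond is written $e=xy$ with $x$ even. A \emph{wiring} $\pi$ assigns a permutation $\pi_e$ of $\{1,\dots,M\}$ to each bond. The graph $G_\pi$ has vertices $(x,\alpha)$ and edges from $(x,\alpha)$ to $(y,\pi_e(\alpha))$. The $\pi_e$ are independent and uniform, and $\E$ denotes their average.

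The graph is regular, so one-body terms can be shared among the edges. A model is then a symmetric matrix $A$ of edge weights. The weights of a bond and of a finite set $E$ of bonds are
\begin{equation}
W_e^{\rho}(\sigma)=\prod_{\alpha=1}^M A\big(\sigma_x^\alpha,\sigma_y^{\rho(\alpha)}\big),\qquad W_E^\pi=\prod_{e\in E}W_e^{\pi_e}.
\end{equation}
We study two families, each with two distinguished infinite-volume states $\mu^\pm$ on $G_\pi$.
\begin{itemize}
\item \emph{The antiferromagnet in a field.} Spins take the values $0,1$, and
\begin{equation}
A(0,1)=1,\quad A(0,0)=a,\quad A(1,1)=b,\qquad 0\le b<a,\quad ab<1 .
\label{AF}
\end{equation}
The Ising model with coupling $-J<0$ and field $h\neq0$ has $a,b=e^{-2\beta J\pm\beta|h|/d}$. The hard-core gas with fugacity $\lambda$ has $a=\lambda^{-1/2d}$ and $b=0$. The state $\mu^+$ has boundary condition $1$ on even vertices and $0$ on odd ones, and $\mu^-$ has the opposite one.
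\item \emph{The Potts ferromagnet.} Spins take the values $0,\dots,q-1$ with $q\ge2$, and $A(i,j)=e^{\beta\delta_{ij}}$. The state $\mu^-$ has free boundary conditions. The state $\mu^+$ is wired: the boundary spins share one value, which is summed over.
\end{itemize}
We write $\nu=\mu^+-\mu^-$. The properties of these states that we use are listed in Appendix~\ref{app:std}.

Let $\mu_E^\pm$ be the same states on the cavity graph, in which all edges over $E$ are deleted. They do not depend on $\pi_E=(\pi_e)_{e\in E}$. Restoring the edges in finite volume and passing to the limit gives
\begin{equation}
\mu^\pm(f)=\frac{\mu_E^\pm(W_E^\pi f)}{Z_E^\pm(\pi)},\qquad Z_E^\pm(\pi)=\mu_E^\pm(W_E^\pi).
\label{cavity}
\end{equation}
The contribution of $E$ to the free energy difference between the phases is $D_E=\log Z_E^+-\log Z_E^-$. For $E\subset E'$ we have $Z^\pm_{E'}=Z_E^\pm\,\mu^\pm_{E'}(W^\pi_{E'\setminus E})$, so
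\begin{equation}
D_{E'}-D_E\ \text{ does not depend on }\pi_E .
\label{consistent}
\end{equation}

For $\zeta\in\Z^d$, let the cell $E_\zeta$ consist of the bonds that leave the sites $2\zeta+\{0,1\}^d$ in the positive directions, and put $\omega_\zeta=\pi_{E_\zeta}$. For a cube $\Lambda$, write $D_\Lambda$ for $D_E$ with $E=\bigcup_{\zeta\in\Lambda}E_\zeta$. The total effective field generated by the wiring of these cells is
\begin{equation}
X_\Lambda=\E[D_\Lambda\mid\omega_\Lambda]-\E D_\Lambda .
\end{equation}

\begin{theorem}\label{thm:field}
Let $d\ge2$, and consider either
\begin{enumerate}
\item[(i)] the antiferromagnet \eqref{AF}, with any $M\ge2$; or
\item[(ii)] the Potts model, with $0<\beta\le\beta_0$ and $M\ge M_0$, where $\beta_0$ is arbitrary and $M_0=M_0(q,d,\beta_0)$ is a suitable finite number.
\end{enumerate}
If $\mu^+\ne\mu^-$ with positive probability, then $X_\Lambda/\sqrt{|\Lambda|}$ converges in law, as the cube grows, to a centered Gaussian with strictly positive variance.
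\end{theorem}

\begin{theorem}\label{thm:plane}
Let $d=2$ and fix the parameters. In case (i) the Gibbs state on $G_\pi$ is almost surely unique. In case (ii) the free and wired states almost surely coincide, and the quenched free energy is continuously differentiable on $(0,\beta_0)$.
\end{theorem}

The Potts model still orders. Its random-cluster measure dominates percolation with density above $1/2$ when $e^\beta>1+q$, and a cover of $\Z^2$ has percolation threshold at most $1/2$ \cite{BS}. Any $\beta_0>\log(1+q)$ therefore includes the ordering transition. The case $q=2$ also shows that the condition $a\ne b$ is necessary, since at $a=b$ the antiferromagnet is equivalent to the zero-field ferromagnet.

\subsection{Example: the random field at two loops}

This subsection is heuristic and is not used in the proofs. Consider the two Bethe solutions of the antiferromagnet. Their sublattice magnetizations are $(m_e,m_o)$ and $(m_o,m_e)$, and they have the same nearest-neighbor correlation coefficient $t$.

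In the loop series for the partition function \cite{CC}, a polygon with $L$ edges has weight $t^L$ in both solutions. A cubic vertex adds a factor $-2m/\sqrt{1-m^2}$. For a two-loop diagram with $L$ edges and both cubic vertices even, the two weights thus differ by
\begin{equation}
4t^L\,\frac{(m_e+m_o)(m_e-m_o)}{(1-m_e^2)(1-m_o^2)} .
\end{equation}
This is a field conjugate to the order parameter $m_e-m_o$, and it is proportional to the uniform magnetization. Its sign changes when the diagram is translated by one step, so it cancels in the average over wirings. A diagram with a given two-loop projection occurs with probability of order $1/M$. We therefore expect a variance of order $1/M$ per site, against an interface tension of order $M$.

\section{Linear combinations of rewirings}
\label{sec:lin}

Call a wiring $\pi$ \emph{neutral} if, for every finite $E$, the function $D_E$ is constant on the wirings that agree with $\pi$ outside $E$. The following form of the Aizenman--Wehr argument is proved in Appendix~\ref{app:AW}.

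\begin{lemma}\label{lem:AW}
For both families and all $M$:
\begin{enumerate}
\item[(a)] $|X_\Lambda|\le C|\Lambda|^{(d-1)/d}$, with a deterministic constant $C$;
\item[(b)] $X_\Lambda/\sqrt{|\Lambda|}$ converges in law to a centered Gaussian with some variance $\theta^2\ge0$;
\item[(c)] if $\theta=0$, then almost every wiring is neutral.
\end{enumerate}
\end{lemma}

In the next two sections we prove that, in cases (i) and (ii),
\begin{equation}
\text{\emph{if almost every wiring is neutral, then $\mu^+=\mu^-$ almost surely.}}
\label{goal}
\end{equation}
Together with (b) and (c), this gives Theorem~\ref{thm:field}. For $d=2$, part (a) forces $\theta=0$, so $\mu^+=\mu^-$. Theorem~\ref{thm:plane} then follows from Appendix~\ref{app:std}.

Neutrality is a linear condition. Fix a neutral $\pi$ and a finite $E$, and define
\begin{equation}
\hat\nu(\Phi)=\frac{\mu_E^+(\Phi)}{Z_E^+(\pi)}-\frac{\mu_E^-(\Phi)}{Z_E^-(\pi)} .
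\end{equation}
By Eq.~\eqref{cavity}, $\hat\nu(W_E^\pi f)=\nu(f)$. Neutrality says that $\hat\nu(W_E^{\pi'})=0$ for every $\pi'$. Expanding the product, we obtain
\begin{equation}
\hat\nu\Big(\prod_{e\in E}\Phi_e\Big)=0\qquad\text{whenever }\ \Phi_e\in\operatorname{span}_\rho W_e^\rho\ \text{ for all }e\in E .
\label{linear}
\end{equation}
We may thus choose any signed combination of wirings on each bond.

From now on $E$ is the set of bonds with both ends in the box
\begin{equation}
B=\{-4,\dots,4\}\times\{1,\dots,4\}\times\{-1,0,1\}^{d-2},
\end{equation}
and $B^+$ is this box enlarged by one step in every direction. The box consists of planar slices, only one if $d=2$. Unless we say otherwise, $(i,j)$ denotes a site of the central slice. Let $\mathcal C$ be the perfect matching of $B$ that has the following bonds in every slice (Fig.~\ref{fig}):
\begin{itemize}
\item $(i,1)(i,2)$ and $(i,3)(i,4)$, for $|i|\le2$;
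\item $(i,2)(i,3)$, for $|i|=3,4$;
\item $(3,j)(4,j)$ and $(-3,j)(-4,j)$, for $j=1,4$.
\end{itemize}
For $|i|\le2$ we call $r_i=(i,2)(i,3)$ a \emph{rung}.

\begin{figure}[h]
\begin{tikzpicture}[scale=.8]
\draw[gray] (-4,1) grid (4,4);
\foreach \i in {-2,...,2}{
 \draw[line width=2pt] (\i,1)--(\i,2) (\i,3)--(\i,4);
 \node at (\i+.38,2.5) {\scriptsize $r_{\i}$};}
\foreach \i in {-4,-3,3,4}{\draw[line width=2pt] (\i,2)--(\i,3);}
\foreach \j in {1,4}{\draw[line width=2pt] (-4,\j)--(-3,\j) (3,\j)--(4,\j);}
\end{tikzpicture}
\caption{A slice of $B$, with row $1$ at the bottom. The bonds of $\mathcal C$ are thick.}
\label{fig}
\end{figure}

Consider the graph formed by $E\setminus\mathcal C$. In each slice, rows $2$ and $3$ are complete paths joined by the rungs. The parts $|i|\le3$ of rows $1$ and $4$ are paths attached to the neighboring row at both ends, and each corner is attached vertically. Hence this graph stays connected after either of two operations:
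\begin{enumerate}
\item[(G1)] deleting the sites $(0,3)$ and $(0,4)$;
\item[(G2)] deleting any of the bonds $r_{-1},r_0,r_1,r_2$ and $(0,1)(1,1)$, in any of the slices.
\end{enumerate}

\section{The antiferromagnet in a field}
\label{sec:AF}

Almost surely, some translate of $B$ by a vector of $(2\Z)^d$ carries only identity permutations. By translation invariance, it is enough to prove $\mu^+=\mu^-$ for almost every neutral $\pi$ that is the identity on $E$. Fix such a wiring and write $W=W_E^\pi$.

A \emph{pinning} is an event of positive probability that prescribes finitely many spins. We first find a pinning $H$, and a further prescription $K$, such that $\nu(H)=\nu(H\cap K)=0$. We then deduce uniqueness.

\subsection{Cuts and filters}

Take two layers $1$ and $k$, and a bond $e=xy\in E$. With $(-1)^x$ the parity of $x$, put
\begin{equation}
s_x=(-1)^x(\sigma_x^1-\sigma_x^k),\qquad z_e=s_xs_y\in\{0,\pm1\}.
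\end{equation}
The straight and crossed wirings of the two edges have weights
\begin{equation}
w_e=A(\sigma_x^1,\sigma_y^1)A(\sigma_x^k,\sigma_y^k),\qquad
\tilde w_e=A(\sigma_x^1,\sigma_y^k)A(\sigma_x^k,\sigma_y^1).
\end{equation}
They are equal if $z_e=0$. The pair $(w_e,\tilde w_e)$ is $(1,ab)$ if $z_e=1$, and $(ab,1)$ if $z_e=-1$. Therefore $z_e=(w_e-\tilde w_e)/(1-ab)$, and the following three functions are combinations of $w_e$ and $\tilde w_e$:
\begin{equation}
\begin{array}{ll|ccc}
 & & \ z_e=0\ &\ z_e=1\ &\ z_e=-1\\ \hline
\text{cut} & z_e & 0&1&-1\\
\text{filter} & (w_e+ab\,z_e)/(1+ab)\ & w_e&1&0\\
\text{antifilter}\quad & (w_e-z_e)/(1+ab) & w_e&0&1
\end{array}
\end{equation}
Multiplied by the straight weights of the other layers, each is an admissible $\Phi_e$ in Eq.~\eqref{linear}. We take $k=2$ unless we say otherwise. Bonds that are not mentioned keep their straight weight.

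Let $U\subset B$. Place cuts on a perfect matching of $U$, and filters on other bonds of $U$ that form a connected spanning graph. The cuts force $s\ne0$ on $U$, and the filters then force $s$ to be constant. In that case each cut and each filter equals $1=w_e$. Thus
\begin{equation}
\prod_{e\in E}\Phi_e=W\,\one\{s\equiv1\text{ on }U\ \text{ or }\ s\equiv-1\text{ on }U\}.
\label{seed}
\end{equation}
This combination of rewirings freezes layers $1$ and $2$ into complementary checkerboards.

\subsection{Two layers}

Let $M=2$, $x_0=(0,3)$, $x_1=(0,4)$ and $U=B\setminus\{x_0,x_1\}$. Put cuts on the bonds of $\mathcal C$ inside $U$, and filters on the other bonds inside $U$. By (G1), Eq.~\eqref{seed} applies. Calling its event $S$, we have $\nu(S)=0$.

Now add a filter on the bond to the left of $x_1$ and an antifilter on the bond to its right. On $S$ these two bonds have the same $z_e$. If $s_{x_1}\neq0$, one of the two factors vanishes. Otherwise both are straight weights. The product is therefore multiplied by $\one\{s_{x_1}=0\}$. The same can be done at $x_0$. With $T_c=S\cap\{\sigma_{x_1}^1=\sigma_{x_1}^2=c\}$, we obtain
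\begin{equation}
\nu(T_0)+\nu(T_1)=0,\qquad \nu(T_0,\,s_{x_0}=0)+\nu(T_1,\,s_{x_0}=0)=0 .
\label{two}
\end{equation}

The site $x_0$ has $n=2d-1$ neighbors in $U$. On $S$ they all carry $0$ in one layer and $1$ in the other. By the Gibbs property, on $T_c$ the conditional odds of $s_{x_0}\ne0$ against $s_{x_0}=0$ are, in both states,
\begin{equation}
\big(1+(ab)^n\big)\frac{a}{a^{n+2}+b^n}\quad(c=0),\qquad
\big(1+(ab)^n\big)\frac{b}{a^{n}+b^{n+2}}\quad(c=1).
\end{equation}
These numbers differ, because
\begin{equation}
a(a^n+b^{n+2})-b(a^{n+2}+b^n)=(1-ab)(a^{2d}-b^{2d})\ne0 .
\end{equation}
So \eqref{two} is a nonsingular linear system for $\nu(T_0)$ and $\nu(T_1)$, and $\nu(T_0)=0$.

For $M=2$, exchanging the layers is an automorphism of $G_\pi$. It preserves $\mu^\pm$ and reverses $s$, so the two signs in $S$ contribute equally. We conclude that $\nu(H)=\nu(H\cap K)=0$ for
\begin{equation}
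H=\{s\equiv1\text{ on }U\},\qquad K=\{\sigma^1_{x_1}=\sigma^2_{x_1}=0\}.
\label{HK2}
\end{equation}

\subsection{Three or more layers}

For $M\ge3$, exchanging two layers is no longer a symmetry of the wiring outside $B$. We use a third layer to separate the two signs.

In every slice, put cuts with $k=3$ on $r_{-1},r_0,r_1$ and $(0,1)(1,1)$. Let $N$ be the set of endpoints of these bonds. It contains the even site $o=(0,2)$ and all its $2d$ neighbors. Put cuts with $k=2$ on $\mathcal C$, leave the central rung $r_2$ straight, and put filters with $k=2$ on all remaining bonds.

By (G2), the factors with $k=2$ force $s\equiv\pm1$ on $B$. The cuts with $k=3$ then force $\sigma^3=\sigma^2$ on $N$, in which case they equal $1$. The product is
\begin{equation}
\Phi=W(\one_{H_+}+\one_{H_-}),\qquad H_\pm=\{s\equiv\pm1\text{ on }B,\ \ \sigma^3=\sigma^2\text{ on }N\}.
\end{equation}

Define $\Phi'$ by turning the $2d-2$ filters at $o$ into antifilters. Then $s$ is forced to be constant on $B\setminus\{o\}$ and to have the opposite sign at $o$. So $\Phi'$ is supported on the configurations of $H_\pm$ with the three spins $\sigma_o^1,\sigma_o^2,\sigma_o^3$ reversed.

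Compare $\Phi'$ after this reversal with $\Phi$ before it. Only the bonds at $o$ change. The antifilters give $1$ and the two cuts give $(-1)^2$. On each of the $2d$ bonds, exactly one of the layers $2,3$ takes no part in the cut or antifilter. Its straight weight changes from $1$ to $A(m,m)$, where $m$ is the common value of $\sigma^2$ and $\sigma^3$ on the neighbors of $o$. We have $m=1$ on $H_+$ and $m=0$ on $H_-$.

The vertices over $o$ are isolated in the cavity graph, so $\hat\nu$ is invariant under the reversal. The equations $\hat\nu(\Phi)=\hat\nu(\Phi')=0$ therefore read
\begin{equation}
\nu(H_+)+\nu(H_-)=0,\qquad b^{2d}\,\nu(H_+)+a^{2d}\,\nu(H_-)=0 .
\end{equation}
Since $a\neq b$, we get $\nu(H_-)=0$. The same argument applies with one more cut with $k=3$, placed on the central rung $r_2$. We conclude that $\nu(H)=\nu(H\cap K)=0$ for
\begin{equation}
H=H_-,\qquad K=\{\sigma^3_{(2,2)}=1,\ \sigma^3_{(2,3)}=0\}.
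\label{HK3}
\end{equation}

\subsection{From one vertex to the whole lattice}

Order the spins by $0<1$ on even vertices and by $1<0$ on odd ones. Let $P^\pm=\mu^\pm(\cdot\mid H)$. Then $P^+$ dominates $P^-$, and this remains true after any further pinning. Call a vertex \emph{balanced} if its spin has the same law under $P^+$ and $P^-$.

\emph{First step.} Suppose that an event prescribes the largest value at each of finitely many unpinned vertices, or the smallest value at each. Suppose also that it has the same positive probability under $P^+$ and $P^-$. Then all these vertices are balanced. Indeed, write the two probabilities as products of successive conditional probabilities. Corresponding factors are positive and all ordered in the same direction, so they are equal. Any of the vertices can be listed first.

This applies to $K$ in Eqs.~\eqref{HK2} and \eqref{HK3}. So the vertex $(x_1,1)$ is balanced when $M=2$, and the vertex $((2,2),3)$ is balanced when $M\ge3$.

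\emph{Second step.} Call a vertex \emph{free} if it is unpinned and has no neighbor pinned to $1$. We claim that the unpinned neighbors of a free balanced vertex $v$ are balanced.

If $j$ neighbors of $v$ have spin $1$, the odds for $\sigma_v=1$ are $(ab)^ja^{-2d}$, with $0^0=1$. They are non-increasing in $j$, and strictly larger at $j=0$ than at $j=1$. Under a monotone coupling of $P^+$ and $P^-$ the two values of $j$ are ordered, because all neighbors have the same parity. Since $v$ is balanced, the two odds agree almost surely. Hence $P^+(j=0)=P^-(j=0)>0$, and the first step proves the claim.

\emph{Last step.} The balanced vertex found above is free. So are all vertices on the lifted straight ray that leaves it, upwards when $M=2$ and to the right when $M\ge3$. All vertices outside $B^+$ are free as well.

Almost surely, the part of $G_\pi$ outside $B^+$ is connected. Indeed, its base is connected and contains infinitely many disjoint plaquettes, and around one of them the permutations compose to an $M$-cycle. So every vertex outside $B^+$ is balanced.

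The monotonically coupled configurations then agree outside $B^+$, and $P^+=P^-$ on tail events. Distinct extremal Gibbs states are mutually singular on tail events, and this property survives conditioning on $H$. Hence $\mu^+=\mu^-$, which proves \eqref{goal} in case (i).

\section{The Potts model at large $M$}
\label{sec:Potts}

Pinning Potts spins to different colors destroys monotonicity, so the preceding argument does not apply. We instead make many attempts at a measurement, in disjoint groups of layers, and remove the conditioning by inclusion--exclusion.

In this section, $c$ and $C$ are positive constants that depend only on $q,d,\beta_0$. Put $p=1-e^{-\beta}$. If $p<1/(2d)$, the random-cluster measures are dominated by subcritical percolation and $\mu^+=\mu^-$. We thus assume $p\ge1/(2d)$. Define
\begin{equation}
\delta=\sup\ \nu(\sigma_u=\sigma_v)\in[0,1],
\end{equation}
where the supremum runs over neutral wirings and over vertices $u,v$ that lie over adjacent sites. We shall show that $\delta\le CM^2e^{-cM}\delta$.

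\subsection{Measuring spins with $q$ reference layers}

\begin{lemma}\label{lem:probe}
Let $\pi$ be neutral, let $u,v$ lie over $(0,2)$ and $(1,2)$, and let $f=\one\{\sigma_u=\sigma_v\}$. Then $\nu(f)=\nu(F)$ for a function $F$ of the spins over $B^+$ with $0\le F\le Ce^{-cM}$.
\end{lemma}

\begin{proof}
For a set $\Gamma$ of edges over $E$, let $\mathcal R(\Gamma)$ be the span of the ratios $W_E^{\pi'}/W_E^\pi$, where $\pi'$ is obtained by rewiring edges of $\Gamma$ only. By neutrality, $\nu$ vanishes on $\mathcal R(\Gamma)$. If $\Gamma$ and $\Gamma'$ are disjoint, then $\mathcal R(\Gamma)\mathcal R(\Gamma')\subset\mathcal R(\Gamma\cup\Gamma')$.

\emph{Choosing the layers.} Let $uu'$ and $vv'$ be the edges at $u$ and $v$ over the rungs $r_0$ and $r_1$. Take $\lfloor M/q\rfloor$ disjoint blocks $I_j$ of $q$ layers. Put $V_j=B\times I_j$, and let $\Gamma_j$ be the set of edges over $E$ with an endpoint in $V_j$.

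Each $\Gamma_j$ has at most $C$ edges and meets at most $C$ other such sets. At most four of them contain $uu'$ or $vv'$. A greedy choice therefore gives $n\ge cM-C$ blocks whose sets $\Gamma_j$ are disjoint and avoid these two edges. We keep only these blocks. No edge joins two different sets $V_j$.

\emph{Freezing a block.} Label the layers of $I_j$ by $0,\dots,q-1$, and let $g_x$ be the map $\alpha\mapsto\sigma_x^\alpha$ on them. Over each bond $e=xy\in E$ we can rewire $\Gamma_j$ so that $(x,\alpha)$ is joined to $(y,\rho_e(\alpha))$, for any permutation $\rho_e$ of $I_j$. We pair the leftover endpoints in a fixed way. The resulting ratio is
\begin{equation}
L_j\prod_{e\in E}w_e^{\rho_e},\qquad w_e^\rho=\prod_{\alpha\in I_j}A\big(g_x(\alpha),g_y(\rho(\alpha))\big).
\end{equation}
Here $L_j$ is the weight of the leftover edges divided by the original weight of $\Gamma_j$. It does not depend on the $\rho_e$, and $1/C\le L_j\le C$.

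The role of the cut is played by the determinant $\sum_\rho\sgn(\rho)\,w_e^\rho$. It vanishes unless $g_x$ and $g_y$ are both bijections, and then it equals $\sgn(g_x)\sgn(g_y)\det A$.

To construct the filter, note that for bijections
\begin{equation}
w_e^\rho=Q(g_y^{-1}g_x,\rho),\qquad Q(g,\rho)=\prod_\alpha A\big(g(\alpha),\rho(\alpha)\big).
\end{equation}
The matrix $A$ is positive definite, and $Q$ is a principal submatrix of $A^{\otimes q}$. So $Q$ is invertible, and some combination of the $w_e^\rho$ equals $\one\{g_x=g_y\}$ on pairs of bijections.

Put cuts on $\mathcal C$, the identity on the central rungs $r_0$ and $r_1$, and filters elsewhere. By (G2), the product is a non-zero constant times the indicator of the event $S_j$ that all the $g_x$, $x\in B$, equal one bijection $g$. For a small constant $c$ we thus have
\begin{equation}
\chi_j:=cL_j\one_{S_j}\in\mathcal R(\Gamma_j),\qquad 0\le\chi_j\le1 .
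\end{equation}

\emph{Reading the two spins.} The event $S_j$ is enforced without using $r_0$ and $r_1$. Over $r_0=xy$, we now include $uu'$ in the rewiring. For $\alpha,\alpha'\in I_j$, join $u$ to $(y,\alpha')$ and $u'$ to $(x,\alpha)$, and pair the other vertices of the block in any way. On $S_j$, these $q+1$ edges have weight
\begin{equation}
A(g^{-1}\sigma_u,\alpha')\,A(\alpha,g^{-1}\sigma_{u'}),
\end{equation}
up to a positive factor that does not depend on the spins.

Since $A$ is invertible, these weights span all functions of $(g^{-1}\sigma_u,g^{-1}\sigma_{u'})$. In particular they span $A(\sigma_u,\sigma_{u'})\one\{\sigma_u=g(i)\}$ for each $i$, and the first factor cancels the original weight of $uu'$ in the ratio. Doing the same for $v$ over $r_1$ and summing over $i$, we obtain
\begin{equation}
f\chi_j\in\mathcal R\big(\Gamma_j\cup\{uu',vv'\}\big).
\end{equation}

\emph{Inclusion--exclusion.} By the product rule for $\mathcal R$, we have $\nu(f\prod_{j\in J}\chi_j)=0$ for every nonempty set $J$ of blocks. Therefore
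\begin{equation}
\nu(f)=\nu\Big(f\prod_{j=1}^n(1-\chi_j)\Big).
\end{equation}
Let $F$ be the conditional expectation of the last integrand, given the spins outside $\bigcup_jV_j$. It is the same function in both states and depends only on spins over $B^+$. Under this conditioning the blocks are independent, and $\chi_j$ depends only on its own block. Every configuration of $V_j$ has probability at least $c$, so each $\chi_j$ has mean at least some constant $c'>0$. Thus $0\le F\le(1-c')^n\le Ce^{-cM}$.
\end{proof}

\subsection{Closing the estimate}

\begin{lemma}\label{lem:pairs}
If $\pi$ is neutral and $F$ is a function of the spins over $B^+$ with values in $[0,1]$, then $|\nu(F)|\le CM^2\delta$. If $\delta=0$, then $\nu=0$ for every neutral $\pi$.
\end{lemma}

\begin{proof}
We derive inequalities between spin probabilities in finite volume and then take the limit. Couple the free and wired random-cluster measures $\phi^\mp$ monotonically. On a finite set $V$ of vertices, the partition into wired clusters is coarser than the partition into free ones. If the partitions agree, the spins on $V$ can be chosen to agree. Hence, for $F$ a function of $\sigma_V$ with values in $[0,1]$,
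\begin{equation}
|\nu(F)|\le\sum_{u,v\in V}(\phi^+-\phi^-)(u\leftrightarrow v)=\frac q{q-1}\sum_{u,v\in V}\nu(\sigma_u=\sigma_v).
\label{TV}
\end{equation}

Given any two distinct vertices $u,v$, take a simple path $\gamma$ in $G_\pi$ from $u$ to a vertex $u_1$ whose site is adjacent to that of $v$. Let $\ell$ be its length. Let $T=\{\sigma_u=\sigma_v\}$, and let $K$ be the event that the spin is constant along $\gamma$.

Conditioning on $T$ identifies $u$ with $v$, and the wired measure still dominates the free one on the resulting graph. Given the clusters, $K$ has probability $q^{1-k}$, where $k\le\ell+1$ is the number of clusters that meet $\gamma$. This probability increases with the open edges. So $\mu^+(K\mid T)\ge\mu^-(K\mid T)\ge q^{-\ell}$. Since $\nu(T)\ge0$, it follows that
\begin{equation}
\nu(K\cap T)\ge q^{-\ell}\,\nu(T).
\end{equation}

On the other hand, $K\cap T=K\cap\{\sigma_{u_1}=\sigma_v\}$, so the Edwards--Sokal coupling gives
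\begin{equation}
p^\ell\mu^\pm(K\cap T)=\phi^\pm\Big[\one\{\gamma\text{ open}\}\Big(\tfrac1q+\big(1-\tfrac1q\big)\one\{u_1\leftrightarrow v\}\Big)\Big].
\end{equation}
Under the monotone coupling, the difference of the two right-hand sides is at most
\begin{equation}
\sum_{e\in\gamma}(\phi^+-\phi^-)(e\text{ open})+\nu(\sigma_{u_1}=\sigma_v).
\end{equation}
The probability that an edge is open is $p$ times the probability that its spins agree, so in the limit this is at most $(\ell+1)\delta$. We have shown that
\begin{equation}
\nu(\sigma_u=\sigma_v)\le(q/p)^\ell(\ell+1)\,\delta .
\end{equation}
Over $B^+$ there are at most $CM^2$ pairs, and we can take $\ell\le C$ by lifting a path of the base. Both claims now follow from Eq.~\eqref{TV}.
\end{proof}

For the Potts model the set of neutral wirings is invariant under all lattice symmetries, so Lemma~\ref{lem:probe} applies to every pair in the definition of $\delta$. The two lemmas give $\delta\le CM^2e^{-cM}\delta$. For $M\ge M_0$ the prefactor is less than one, and $\delta=0$. This proves \eqref{goal} in case (ii), and completes the proof of both theorems.

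\section{Conclusions}
\label{sec:concl}

The $M$-layer construction preserves the symmetries of the spins in every sample, but it preserves translations only in distribution. We have shown that this matters for the antiferromagnet in a field, whose two phases are exchanged by a translation alone. In two dimensions it has a unique Gibbs state for every $M\ge2$. The proof uses only that the permutations are i.i.d.\ with full support, so two hard-square layers already lose their order when any small density of bonds is crossed at random. For large $M$, the same disorder removes the latent heat of the two-dimensional Potts transition.

These results do not contradict the loop expansion of Ref.~\cite{Altieri}, in which $M$ is sent to infinity. They show that the infinite system at fixed $M$ can differ from the original one throughout the ordered region, and not only near the critical point.

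We have not proved that the two phases coexist for $d\ge3$. Theorem~\ref{thm:field} says only that they feel a random field if they do, which suggests random-field Ising exponents for the antiferromagnet. We have also not treated the Potts model with few layers, nor determined how the domain size grows with $M$.

\appendix

\section{Standard properties of the extreme states}
\label{app:std}

For the antiferromagnet, the condition $ab<1$ makes the model monotone in the sublattice order of Sec.~\ref{sec:AF}. The following facts hold on any locally finite bipartite graph, also for $b=0$ \cite{GHM}. The limits $\mu^\pm$ exist and are extremal Gibbs states. Every Gibbs state lies between them in the stochastic order, so $\mu^+=\mu^-$ implies uniqueness. The order between $\mu^+$ and $\mu^-$ persists under a common pinning. We also use that distinct extremal Gibbs states are mutually singular on the tail $\sigma$-field \cite{Georgii}.

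For the Potts model we use the Edwards--Sokal coupling \cite{GHM,Grimmett}. Edges with equal spins are opened independently with probability $p=1-e^{-\beta}$, and conversely the clusters receive independent uniform colors. In the wired case the boundary counts as one vertex. The random-cluster measure increases stochastically with $p$, when edges are added, and when vertices are identified. It lies between percolation with densities $p/(p+q(1-p))$ and $p$. The limits $\mu^\pm$ therefore exist, and they are Gibbs states.

The quenched free energy per vertex is convex in $\beta$. It is the same for free and wired boundary conditions, since these differ by a surface term. The finite-volume derivatives converge to the mean numbers $e^\mp(\beta)$ of monochromatic edges per vertex under $\E\mu^\mp$. So both $e^-$ and $e^+$ equal the derivative wherever it exists.

The function $e^-$ is an increasing limit of continuous increasing functions, hence left-continuous. Likewise $e^+$ is right-continuous. They are thus the left and right derivatives. If $\mu^+=\mu^-$ almost surely for each $\beta$ in an open interval, the free energy is continuously differentiable there.

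\section{Fluctuations of the free energy difference}
\label{app:AW}

We prove Lemma~\ref{lem:AW}, following Ref.~\cite{AW}. Here $E$ is again any finite set of bonds, and constants may depend on $A$, $d$ and $M$.

(a) Let $V$ be the set of vertices over sites that touch both $E$ and its complement. The other vertices that appear in $W_E^\pi$ are isolated in the cavity graph. Let $\overline W(\xi)$ be the average of $W_E^\pi$ over their spins, given the spins $\xi$ on $V$. Then $Z_E^\pm=\mu_E^\pm(\overline W)$.

In both families $A(0,j)>0$ for all $j$, so $A(i,j)\le CA(0,j)$. This gives $\overline W(\xi)\le e^{C|V|}\overline W(0)$ and, by the Gibbs property, $\mu_E^\pm(\xi\equiv0)\ge e^{-C|V|}$. Both $Z_E^\pm$ are thus within a factor $e^{C|V|}$ of $\overline W(0)>0$. Hence $|D_E|\le2C|V|$, which proves (a).

(b) Let $\E_\zeta$ denote the average over $\omega_\zeta$ alone, and put $\Delta_\zeta=D_{E_\zeta}-\E_\zeta D_{E_\zeta}$. This is a bounded stationary field. By Eq.~\eqref{consistent}, $\Delta_\zeta=D_\Lambda-\E_\zeta D_\Lambda$ whenever $\zeta\in\Lambda$. Revealing the cells in lexicographic order writes $X_\Lambda$ as a sum of bounded martingale differences,
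\begin{equation}
X_\Lambda=\sum_{\zeta\in\Lambda}Y_\zeta^\Lambda,\qquad
Y_\zeta^\Lambda=\E[\Delta_\zeta\mid\omega_{\zeta'}:\zeta'\in\Lambda,\ \zeta'\le\zeta].
\end{equation}
Let $Y_\zeta=\E[\Delta_\zeta\mid\omega_{\zeta'}:\zeta'\le\zeta]$ and $\theta^2=\E Y_0^2$. By martingale convergence, $\|Y_\zeta^\Lambda-Y_\zeta\|_2\to0$ uniformly as the distance from $\zeta$ to the complement of $\Lambda$ grows. The ergodic theorem for the i.i.d.\ field $\omega$ then gives
\begin{equation}
\frac1{|\Lambda|}\sum_{\zeta\in\Lambda}\E_\zeta\big[(Y_\zeta^\Lambda)^2\big]\longrightarrow\theta^2\quad\text{in }L^1 .
\end{equation}
The summands are the conditional variances of the increments. The martingale central limit theorem \cite{HH} states that uniformly bounded increments, together with this convergence, imply (b). We also obtain $\Var X_\Lambda/|\Lambda|\to\theta^2$.

(c) By Eq.~\eqref{consistent}, $\E[X_\Lambda\mid\omega_{\Lambda'}]=X_{\Lambda'}$ for a subcube $\Lambda'$. For disjoint subcubes these projections are orthogonal. Tiling a large cube by translates of $\Lambda'$ and using Bessel's inequality gives $\Var X_{\Lambda'}\le\theta^2|\Lambda'|$.

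If $\theta=0$, all the $X_\Lambda$ therefore vanish, and
\begin{equation}
\E[\Delta_\zeta\mid\omega_\Lambda]=X_\Lambda-\E_\zeta X_\Lambda=0\qquad(\zeta\in\Lambda).
\end{equation}
Letting $\Lambda$ increase to $\Z^d$ gives $\Delta_\zeta=0$ almost surely. Finite modifications of the wiring are countable in number and preserve null sets. So, almost surely, all the $\Delta_\zeta$ vanish on all finite modifications of $\pi$. Then $D_\Lambda$ is unchanged when the cells of $\Lambda$ are rewired one at a time, and Eq.~\eqref{consistent} shows that $\pi$ is neutral.

\begin{thebibliography}{99}
\bibitem{Altieri} A. Altieri, M. C. Angelini, C. Lucibello, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, \emph{Loop expansion around the Bethe approximation through the $M$-layer construction}, arXiv:1707.08499.
\bibitem{Amit} A. Amit and N. Linial, Combinatorica \textbf{22}, 1 (2002).
\bibitem{Vontobel} P. O. Vontobel, IEEE Trans. Inf. Theory \textbf{59}, 6018 (2013).
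\bibitem{SG} M. C. Angelini \emph{et al.}, \emph{Unexpected upper critical dimension for spin glass models in a field predicted by the loop expansion around the Bethe solution at zero temperature}, arXiv:2103.17080.
\bibitem{Anderson} M. Baroni \emph{et al.}, \emph{Corrections to the Bethe lattice solution of Anderson localization}, arXiv:2304.10365.
\bibitem{Perc} M. C. Angelini \emph{et al.}, \emph{Bethe $M$-layer construction for the percolation problem}, arXiv:2407.00338.
\bibitem{Dobrushin} R. L. Dobrushin, Funct. Anal. Appl. \textbf{2}, 302 (1968).
\bibitem{Kelly} F. P. Kelly, J. R. Stat. Soc. B \textbf{47}, 379 (1985).
\bibitem{DGHMT} H. Duminil-Copin, M. Gagnebin, M. Harel, I. Manolescu and V. Tassion, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{54}, 1363 (2021).
\bibitem{ImryMa} Y. Imry and S.-k. Ma, Phys. Rev. Lett. \textbf{35}, 1399 (1975).
\bibitem{FA} S. Fishman and A. Aharony, J. Phys. C \textbf{12}, L729 (1979).
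\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{DHP} P. Dario, M. Harel and R. Peled, \emph{Quantitative disorder effects in low-dimensional spin systems}, Commun. Math. Phys. \textbf{405} (2024).
\bibitem{ACHP} I. Ayuso Ventura, L. Chiarini, T. Helmuth and E. Powell, \emph{Imry-Ma phenomenon for the hard-core model on $\Z^2$}, arXiv:2601.05798.
\bibitem{BV} H. Barghathi and T. Vojta, \emph{Phase transitions on random lattices: How random is topological disorder?}, arXiv:1402.4425.
\bibitem{Csikvari} P. Csikv\'ari, \emph{Extremal regular graphs: the case of the infinite regular tree}, preprint (2016).
\bibitem{BS} I. Benjamini and O. Schramm, Electron. Commun. Probab. \textbf{1}, 71 (1996).
\bibitem{CC} M. Chertkov and V. Y. Chernyak, J. Stat. Mech. P06009 (2006).
\bibitem{GHM} H.-O. Georgii, O. H\"aggstr\"om and C. Maes, \emph{The random geometry of equilibrium phases}, in Phase Transitions and Critical Phenomena, Vol. 18 (Academic Press, 2001).
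\bibitem{Georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions} (de Gruyter, 1988), Chap. 7.
\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application} (Academic Press, 1980), Chap. 3.
\end{thebibliography}

\end{document}
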